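# A Short Proof of Bias Monotonicity for Action Candidate Based Clipped Double Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The action candidate based clipped double estimator of Jiang, Xie and Yang (2021) estimates a maximum expected value by choosing among $K$ candidate actions. Their main theorem states that its expectation is nonincreasing in $K$, characterizes when the decrease is strict, and compares it with the clipped double estimator. In this paper, we derive all three assertions from one pointwise identity for the gap between consecutive estimators. The proof takes a few lines and uses no conditioning and no auxiliary lemma. We also identify the tie-breaking convention on which the strictness criterion depends. Finally, we replace their two convergence proofs, for random and simultaneous updating, by a single argument.

## Introduction

Q-learning (Watkins and Dayan 1992) builds its target from a maximum of noisy estimates, and such a maximum is biased upward. Double Q-learning (van Hasselt 2010) selects an action with one estimate and evaluates it with another, which gives a downward bias. Clipping (Fujimoto, van Hoof and Meger 2018) lowers the target further.

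Several methods offer a parameter that moves the bias between these extremes. Maxmin Q-learning (Lan et al. 2020) varies the number of Q-functions. Jiang, Xie and Yang (2021) restrict the selection to the $K$ actions that the evaluating estimate ranks highest. Li et al. (2026) study a different top-$K$ rule.

The main theorem of Jiang, Xie and Yang describes how the bias depends on $K$. Its proof has two stages. Their Property 1 compares the unclipped values at $K$ and $K+1$ in three cases, according to how the new candidate scores. Clipping is then handled by two levels of conditioning, which produce four conditional expectations to evaluate and recombine. The extended version (Jiang, Xie and Yang 2022) also bases the theorem on that property. We know of no shorter proof in the literature.

In this paper, we keep their pointwise comparison of the unclipped values, which we reprove in two sentences, and replace the second stage by the identity (4) below. The identity gives the sign of the gap and the event on which it is positive at the same time. The theorem is theirs, and our contribution is the shorter argument. We also simplify the proofs of their supplementary convergence theorems, so all three theorems of the 2021 paper are proved here.

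## Background

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, mean reward $R$ and discount factor $\gamma\in[0,1)$. The optimal values satisfy

$$Q^*(s,a)=R(s,a)+\gamma\,\mathbb E[V^*(s')\mid s,a],\qquad V^*(s)=\max_aQ^*(s,a). \tag{1}$$

We write $\|\cdot\|$ for the maximum norm and $z^+=\max\{z,0\}$.

The main theorem needs no outside result. The convergence proof uses two textbook facts (Williams 1991, Chapter 12).

**Martingale convergence.** A martingale with square-integrable increments converges almost surely on the event that the conditional variances of its increments have a finite sum.

**Kronecker's lemma.** If $\sum_t z_t$ converges and $\beta_t>0$ is nondecreasing and unbounded, then $\beta_t^{-1}\sum_{u\le t}\beta_uz_u\to0$.

## Estimating the Maximum Expected Value

### Revisiting the Action Candidate Based Clipped Double Estimator

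Let $X_1,\dots,X_N$ have finite means. The goal is to estimate $\max_i\mathbb E[X_i]$. The samples of each $X_i$ are divided into two nonempty parts. Let $\hat\mu_i^A$ and $\hat\mu_i^B$ be the averages of the parts, and let $\hat\mu_i$ be the overall average. The single estimator is $\hat\mu^*_{SE}=\max_i\hat\mu_i$. We use only the integrability of these variables.

The candidate set $\mathcal M_K$ consists of the indices of the $K$ largest values of $\hat\mu^B$. Equal values may be ranked in some order or admitted together. In both cases the sets are nested, $\mathcal M_N$ contains every index, and

$$\hat\mu^B_j\le\hat\mu^B_i\qquad\text{whenever } i\in\mathcal M_K,\ j\notin\mathcal M_K. \tag{2}$$

Let $a_K^*$ maximize $\hat\mu^A$ over $\mathcal M_K$, and put

$$b_K=\hat\mu^B_{a_K^*},\qquad Y_K=\min\{b_K,\hat\mu^*_{SE}\}.$$

Then $Y_K$ is the action candidate based clipped double estimator. The clipped double estimator $\hat\mu^*_{CDE}$ is defined in the same way, with $\hat\mu^A$ maximized over all indices.

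Ties in $\hat\mu^A$ are broken consistently, meaning that

$$a^*_{K+1}\in\mathcal M_K\quad\Longrightarrow\quad a^*_{K+1}=a^*_K. \tag{3}$$

This is automatic when the values are distinct, as assumed in the appendix statement of the original theorem. It is also the convention for ties in the original proof of Property 1. Uniformly random tie-breaking can be arranged to satisfy (3): draw one uniform ordering of the indices, independently of the data, and always take the first maximizer.

### Monotonicity in the Number of Candidates

**Theorem 1** (Jiang, Xie and Yang 2021). *For $1\le K<N$ we have $\mathbb E[Y_K]\ge\mathbb E[Y_{K+1}]$, with strict inequality exactly when*

$$P(\hat\mu^*_{SE}>b_K>b_{K+1})>0\quad\text{or}\quad P(b_K\ge\hat\mu^*_{SE}>b_{K+1})>0.$$

*In addition, $\mathbb E[Y_K]\ge\mathbb E[\hat\mu^*_{CDE}]$ for $1\le K\le N$.*

The proof is in Appendix A.

The two expectation inequalities depend only on the law of each $Y_K$. They therefore also hold if a fresh uniform tie-break is drawn for every $K$.

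The strictness criterion concerns the joint law of two selections, and it can fail without (3). Let $X_1,X_2$ be independent Bernoulli$(1/2)$ variables and $X_3=-1$, with one sample of each variable in each part. Index 3 is never selected and $\mathcal M_2=\{1,2\}$, so $\mathbb E[Y_2]=\mathbb E[Y_3]$. However, with fresh tie-breaks there is a positive probability that

$$\hat\mu^A=(1,1,-1),\qquad \hat\mu^B=(1,0,-1),\qquad a_2^*=1,\qquad a_3^*=2,$$

and on this event $b_2\ge\hat\mu^*_{SE}>b_3$.

## Action Candidate Based Clipped Double Q-learning

The tabular algorithm keeps two tables $Q^A_t,Q^B_t$. At time $t$ it visits $x_t=(s_t,a_t)$ and observes $r_t$ and $s_{t+1}$. It forms $\mathcal M_K$ from $Q_t^B(s_{t+1},\cdot)$, lets $a_K^*$ maximize $Q^A_t(s_{t+1},\cdot)$ over $\mathcal M_K$, and sets

$$v_t^A=\min\Big\{Q^B_t(s_{t+1},a^*_K),\ \max_aQ^A_t(s_{t+1},a)\Big\}.$$

Here ties may be broken arbitrarily. For $J\in\{A,B\}$, the update is

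$$Q^J_{t+1}(x_t)=Q^J_t(x_t)+\alpha_t(x_t)\,I^J_t\,\big(r_t+\gamma v^J_t-Q^J_t(x_t)\big),$$

and all other entries stay fixed. There are two versions.

**Random updating.** The value $v^B_t$ is defined by exchanging $A$ and $B$. A fair coin sets $(I_t^A,I_t^B)$ to $(1,0)$ or $(0,1)$, independently of the history, the transition and the tie-breaks.

**Simultaneous updating.** Here $v^B_t=v^A_t$ and $I^A_t=I^B_t=1$.

Let $\mathcal H_t$ be the history up to and including the choice of $x_t$ and $\alpha_t$. Given $\mathcal H_t$, the pair $(r_t,s_{t+1})$ follows the law of the MDP at $x_t$. The independent fair coin and the common learning rate are also the setting of the original proofs.

**Theorem 2** (Jiang, Xie and Yang 2021, Theorems 2 and 3). *Suppose that the rewards have finite variance, that $\alpha_t(x)\in[0,1]$ vanishes for $x\ne x_t$, and that almost surely*

$$\sum_t\alpha_t(x)=\infty,\qquad\sum_t\alpha_t(x)^2<\infty\qquad\text{for every }x\in\mathcal S\times\mathcal A.$$

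*Then, under either version, $Q^A_t$ and $Q^B_t$ converge to $Q^*$ almost surely.*

The original proofs treat the two versions separately. Following van Hasselt (2010), each shows that $Q^A_t-Q^B_t\to0$ and uses this to view the algorithm as a perturbation of Q-learning. We keep the idea of tracking this difference, but place it in one vector with $(1-\gamma)(Q^A_t-Q^*)$. A single contraction estimate for that vector covers both tables and both versions. The proof is in Appendix B.

## Conclusion

The monotonicity theorem for the action candidate based clipped double estimator, including its strictness criterion, follows from one pointwise identity. Convergence of the tabular algorithm under both updating rules follows from one contraction estimate.

# Supplementary Material

## A. Proof of the Theorem on the Estimator

**Proof of Theorem 1.** By (3), the index $a^*_{K+1}$ equals $a^*_K$ or lies outside $\mathcal M_K$. By (2), it follows that $b_{K+1}\le b_K$. Hence $Y_{K+1}=\min\{b_{K+1},b_K,\hat\mu^*_{SE}\}=\min\{b_{K+1},Y_K\}$, that is,

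$$Y_K-Y_{K+1}=(Y_K-b_{K+1})^+. \tag{4}$$

The mean of the right side is nonnegative, and it is positive exactly when $P(Y_K>b_{K+1})>0$. By the definition of $Y_K$,

$$\{Y_K>b_{K+1}\}=\{\hat\mu^*_{SE}>b_K>b_{K+1}\}\cup\{b_K\ge\hat\mu^*_{SE}>b_{K+1}\},$$

which gives the criterion. Finally, (4) yields $Y_K\ge Y_N=\hat\mu^*_{CDE}$. ∎

## B. Proof of Convergence

### B.1 A Stochastic Approximation Lemma

The following is a special case of a standard lemma (Jaakkola, Jordan and Singh 1994; Singh et al. 2000), which the original paper quotes. We prove it so that the argument is complete. Separating the noise and rescaling it by the size of the past iterates are ideas of Tsitsiklis (1994); see also Karandikar and Vidyasagar (2021).

**Lemma 1.** *Let $X$ be finite, let $\Delta_0\in\mathbb R^X$ be fixed, and let*

$$\Delta_{t+1}(x)=(1-\zeta_t(x))\Delta_t(x)+\zeta_t(x)F_t(x),$$

*where $\zeta_t$ is $\mathcal H_t$-measurable and $F_t$ is $\mathcal H_{t+1}$-measurable for a filtration $(\mathcal H_t)$. Suppose that there are constants $\kappa\in[0,1)$ and $C$ such that, almost surely, for every $x$:*

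1. *$\zeta_t(x)\in[0,1]$, $\sum_t\zeta_t(x)=\infty$ and $\sum_t\zeta_t(x)^2<\infty$;*
2. *$|\mathbb E[F_t(x)\mid\mathcal H_t]|\le\kappa\|\Delta_t\|$;*
3. *$\mathbb E[F_t(x)^2\mid\mathcal H_t]\le C(1+\|\Delta_t\|)^2$.*

*Then $\Delta_t\to0$ almost surely.*

**Proof.** Put $f_t=\mathbb E[F_t\mid\mathcal H_t]$, $w_t=F_t-f_t$ and $G_t=1+\max_{u\le t}\|\Delta_u\|$. Write $\Delta_t=U_t+W_t$, where $U_0=\Delta_0$, $W_0=0$ and, coordinatewise,

$$U_{t+1}=(1-\zeta_t)U_t+\zeta_tf_t,\qquad W_{t+1}=(1-\zeta_t)W_t+\zeta_tw_t.$$

*The noise is $o(G_t)$.* Fix a coordinate. The martingale differences $z_t=\zeta_tw_t/G_t$ have conditional variance at most $C\zeta_t^2$, so $\sum_tz_t$ converges almost surely. From now on, fix a sample path on which this and the hypotheses hold in every coordinate.

Choose $t_0$ with $\zeta_t<1$ for $t\ge t_0$, and let $\beta_t=G_t\prod_{u=t_0}^t(1-\zeta_u)^{-1}$. This sequence is nondecreasing and unbounded. Unrolling the recursion and applying Kronecker's lemma gives

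$$\frac{W_{t+1}}{G_t}=\frac1{\beta_t}\Big(W_{t_0}+\sum_{u=t_0}^t\beta_uz_u\Big)\longrightarrow0.$$

As $X$ is finite and $G_t$ is nondecreasing, $\|W_t\|=o(G_t)$.

*The iterates are bounded.* Each $U_t(x)$ is a convex combination of $\Delta_0(x),f_0(x),\dots,f_{t-1}(x)$. Hence

$$\|\Delta_t\|\le\|\Delta_0\|+\kappa G_t+o(G_t).$$

If $G_t\to\infty$, then $\|\Delta_t\|=G_t-1$ infinitely often, and division by $G_t$ gives the contradiction $1\le\kappa$. So $G_t$ is bounded and $W_t\to0$.

*The limit is zero.* Let $L=\limsup_t\|\Delta_t\|=\limsup_t\|U_t\|<\infty$. For $t>n$, the value $U_t(x)$ is a convex combination of $U_n(x),f_n(x),\dots,f_{t-1}(x)$. The weight of $U_n(x)$ is $\prod_{u=n}^{t-1}(1-\zeta_u(x))$, which tends to zero. Thus $L\le\kappa\sup_{u\ge n}\|\Delta_u\|$. Letting $n\to\infty$ gives $L\le\kappa L$, so $L=0$. ∎

### B.2 Convergence Analysis for Both Updating Rules

Write $d_t=\|Q^A_t-Q^B_t\|$ and $m^J_t=\max_aQ^J_t(s_{t+1},a)$.

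**Lemma 2.** *Under either rule, $|v^A_t-m^A_t|\le d_t$ and $|v^A_t-v^B_t|\le d_t$.*

**Proof.** We omit $t$ and $s_{t+1}$. Let $a$ maximize $Q^A$ over all actions.

- If $a\in\mathcal M_K$, then $Q^A(a_K^*)=m^A$, so $Q^B(a^*_K)\ge m^A-d$.
- If $a\notin\mathcal M_K$, then $Q^B(a^*_K)\ge Q^B(a)\ge m^A-d$.

With $m=\min\{m^A,m^B\}$, we obtain $m^A-d\le v^A\le m$, which proves the first bound. Both $v^A$ and $v^B$ lie in $[m-d,m]$, by symmetry under random updating and by equality under simultaneous updating. This proves the second bound. ∎

**Proof of Theorem 2.** By conditioning on the initial tables, we may take them to be fixed. Let $p=1/2$ for random updating and $p=1$ for simultaneous updating. Define

$$Z^J_t=Q^J_t(x_t)+\frac{I^J_t}{p}\big(r_t+\gamma v^J_t-Q^J_t(x_t)\big).$$

Then, for every $x$,

$$Q^J_{t+1}(x)=(1-p\alpha_t(x))\,Q^J_t(x)+p\alpha_t(x)\,Z^J_t.$$

Since $I^J_t$ has mean $p$ and is independent of $(\mathcal H_t,r_t,v_t^J)$,

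$$\mathbb E[Z^J_t\mid\mathcal H_t]=R(x_t)+\gamma\,\mathbb E[v^J_t\mid\mathcal H_t]. \tag{5}$$

We apply Lemma 1 on two copies of $\mathcal S\times\mathcal A$, with $\zeta_t=p\alpha_t$ on each copy and

$$\Delta_t=\big((1-\gamma)(Q^A_t-Q^*),\ Q^A_t-Q^B_t\big).$$

On the two copies of $x_t$, let $F_t$ take the values $(1-\gamma)(Z^A_t-Q^*(x_t))$ and $Z^A_t-Z^B_t$. Elsewhere let $F_t=0$. The recursion and condition 1 then hold.

Lemma 2 gives $|v^A_t-V^*(s_{t+1})|\le\|Q^A_t-Q^*\|+d_t$ and $|v_t^A-v_t^B|\le d_t$. By (1) and (5),

$$
\begin{aligned}
(1-\gamma)\,\big|\mathbb E[Z^A_t-Q^*(x_t)\mid\mathcal H_t]\big|&\le\gamma(1-\gamma)\big(\|Q^A_t-Q^*\|+d_t\big)\le\gamma(2-\gamma)\|\Delta_t\|,\\
\big|\mathbb E[Z^A_t-Z^B_t\mid\mathcal H_t]\big|&\le\gamma d_t\le\gamma\|\Delta_t\|.
\end{aligned}
$$

So condition 2 holds with $\kappa=\gamma(2-\gamma)=1-(1-\gamma)^2<1$.

Every table entry, and hence each $v^J_t$, has absolute value at most $\|Q^*\|+2\|\Delta_t\|/(1-\gamma)$. Therefore $\|F_t\|$ is at most a constant times $1+|r_t|+\|\Delta_t\|$. Condition 3 follows because the finitely many reward distributions have finite second moments.

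Lemma 1 now gives $\Delta_t\to0$ almost surely, so both tables converge to $Q^*$. ∎
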